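# A Comparison Principle for Spiking Neural Fields of Renewal Neurons: Stable Patterns and Travelling Fronts above a Critical Synaptic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of rate-based neural fields rests on an energy and a comparison principle, and refractoriness appears to destroy both. We study the age-structured spiking field of Dumont and Tarniceriu, for bounded hazards that increase with the input and with the age and are positive at large ages. The population activity need not be monotone in the input. We prove that its synaptic trace is monotone exactly when the synaptic time constant $\tau$ is at least a finite critical value, which depends on the neuron alone. For a dead time $T$ and hazards ranging over $(0,M)$, the sharp condition is that the logarithmic mean of $M$ and $1/\tau$ be at most $1/T$. Above the critical value, two results follow at any coupling strength. On a torus with a positive semidefinite kernel, stationary solutions have the same linear stability as in the rate model, and energy minimisers form a nonlinearly stable set. On the line, with an even excitatory kernel and bistability, there is a unique travelling front, and it attracts all front-like solutions exponentially fast.

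**Keywords:** Spiking neural fields, Age-structured equations, Comparison principle, Turing patterns, Travelling waves

## 1. Introduction

Stationary patterns and propagating fronts are two basic forms of organised cortical activity. Both are well understood in the rate-based fields of Amari [1]. For symmetric connections, an energy selects the stable patterns [2]. For excitatory connections, monotonicity gives the existence and uniqueness of bistable fronts [3] and their global stability [4]. Fronts have since been constructed in delayed fields [5]. The long-time stability of bumps and standing fronts has also been proved for Hawkes networks whose mean-field limit is a rate model [6, 7].

Much less is known when a neuron remembers its last spike. Formal averaging recovers the rate model as synapses become infinitely slow [8], while simulations show that fast synapses can destabilise bumps [9]. Waves have been constructed in integrate-and-fire networks [10], and fronts have been continued numerically in theta-neuron fields [11]; see also [12, Chapter 9].

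Age-structured equations describe refractoriness directly. Without space, relaxation is known for weak or very strong coupling [13, 14, 15] and in inhibitory settings [16]. With space, it is known for weak coupling [17]. Dumont and Tarniceriu [18] coupled the age-structured equation to a neural field. They derived the characteristic equation of the asynchronous state and observed patterns numerically. Their stated goal is to link cellular properties to pattern formation, and they leave the existence of travelling waves open.

In this paper we identify a cellular property that answers both questions in an explicit parameter range. Raising the input provokes extra spikes, and refractoriness then removes later ones. If the synapse still remembers the extra spike when the later ones go missing, the net effect on the synaptic current is never negative. This happens exactly above a critical synaptic time, which does not depend on the connectivity. Above it, we obtain stable Turing patterns for positive semidefinite kernels and globally stable fronts for bistable excitatory fields. To our knowledge, neither result was known for a field of refractory renewal neurons.

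The closest idea is the exponential ordering of Smith and Thieme [19], which restores monotonicity in delay equations with small delays. Other comparison principles have been used to prove convergence to equilibrium in space-free models, for Volterra inequalities in [20] and for auxiliary flux integrals in [21]. Our treatment of fronts adapts the supersolutions of Fife and McLeod [22], the squeezing method of Chen [4] (see [23] for finite delays), and the counter-propagation argument of Fang and Zhao [24].

Section 2 presents the model and Section 3 the critical synaptic time. Sections 4 and 5 treat patterns and fronts, and Section 6 discusses what remains open. The proofs of the theorems are in the Appendix.

## 2. The Mean-Field Description and Its Stationary States

Let $q(t,r,x)$ be the density of neurons of age $r$ at position $x$, and let $h(t,x)$ be their input. For a constant drive $I_{ext}$, the model of [18] is

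$$
\begin{aligned}
&\partial_tq+\partial_rq=-S(h,r)\,q,\qquad q(t,0,x)=A(t,x)=\int_0^\infty S(h,r)\,q\,dr,\\
&\tau\,\partial_th=-h+I_{ext}+J*A .
\end{aligned}\tag{1}
$$

Here $x$ lies on the torus $[-\pi,\pi]^n$ or on the line. We normalise $\int q\,dr=1$, so the factor $(2\pi)^{-n}$ of [18] is absorbed into $J$. The initial input $h_0$ is bounded and continuous, and the initial densities $q_0(\cdot,x)$ are measurable in $x$. We understand $q(t,\cdot,x)$ as the law of the age of a neuron with hazard $S(h(t,x),r)$. Existence and uniqueness follow from Lemma 1 below by Picard iteration.

We assume throughout:

**(H)** $S$ is measurable and $C^1$ in $h$. There are $M,L,m,r_0>0$ such that $0\le S\le M$, $0\le\partial_hS\le L$, and $S\ge m$ for $r\ge r_0$. Moreover, $\partial_hS$ has a positive lower bound for $r\ge r_0$ and $h$ in any compact interval.

The hazard of [18] is $e^hH(r-T)$, with $H$ the Heaviside function. It satisfies (H) once $h$ is replaced by $\psi(h)$, where $\psi$ is bounded and $C^1$, $0<\psi'\le1$, and $\psi$ is the identity on the interval of inputs under consideration. We specify that interval after Theorems 2 and 3.

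A constant input $h$ produces the firing rate and age density

$$
F(h)=\Big(\int_0^\infty e^{-\int_0^rS(h,s)ds}dr\Big)^{-1},\qquad q^\infty_h(r)=F(h)\,e^{-\int_0^rS(h,s)ds}.
$$

The stationary solutions of (1) are therefore given by $h_*=I_{ext}+J*F(h_*)$. They coincide with those of the rate model

$$
\tau\,\partial_th=-h+I_{ext}+J*F(h).\tag{2}
$$

The constant ones are the asynchronous states.

## 3. The Critical Synaptic Time

An *input* is a locally bounded measurable function $h:\mathbb R\to\mathbb R$. A neuron that has received $h$ since time $-\infty$ has a well-defined age law $q[h]$ and activity $A[h]$. Its *synaptic trace* is

$$
U[h](t)=\int_{-\infty}^t\kappa(t-s)A[h](s)\,ds,\qquad \kappa(t)=\tau^{-1}e^{-t/\tau}.
$$

Bounded solutions of (1) that are defined for all times satisfy

$$
h=I_{ext}+J*U[h].\tag{3}
$$

We call $\tau>0$ **admissible** if $h_1\le h_2$ implies $U[h_1]\le U[h_2]$. We write $\mathcal L(a,b)=(a-b)/(\ln a-\ln b)$ for the logarithmic mean, with $\mathcal L(a,a)=a$.

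**Theorem 1.** *Assume (H).*

*(a) There is $\tau_*\in[0,\infty]$ such that $\tau$ is admissible if and only if $\tau\ge\tau_*$. If $S$ is nonincreasing in $r$, then $\tau_*=0$. If $S$ is nondecreasing in $r$, then $\tau_*<\infty$.*

*(b) Let $S$ be nondecreasing in $r$, with $S(h,r)\ge(1-w(r))\,S(h,\infty)$, where $w:[0,\infty)\to[0,1]$ is measurable and $w(y+z)\le w(y)w(z)$. Then $\tau$ is admissible whenever*

$$
M\int_0^\infty w(y)\,e^{(1/\tau-M)y}\,dy\le1.\tag{4}
$$

*(c) Let $S=f(h)H(r-T)$ with $\sup f=M$, and define $\tau_0(M)$ by*

$$
\mathcal L\big(M,\,1/\tau_0\big)=1/T.\tag{5}
$$

*Every $\tau\ge\tau_0$ is admissible. A given $\tau<\tau_0$ is not admissible if $\inf f$ is small enough in terms of $\tau$, $M$ and $T$.*

These conditions do not require a separation of time scales. For exponential recovery, $S=f(h)(1-e^{-r/\tau_r})$, condition (4) reads $\tau\ge\tau_r$, however large the firing rate. For $T=2$ ms and $\tau=10$ ms, part (c) allows $MT\le2.86$, which corresponds to stationary rates up to about 370 Hz.

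## 4. Turing Patterns

We now work on the torus, with $J$ continuous and *positive semidefinite*: $\hat J(j)\ge0$ for all $j\in\mathbb Z^n$. Both Mexican-hat kernels of [18] have this property. Their Fourier coefficients are positive multiples of

$$
\frac{2}{1+j^2}-\frac{\alpha}{\frac14+j^2}\quad\Big(n=1,\ \alpha=\tfrac12\Big),\qquad
\frac1{(1+|j|^2)^{3/2}}-\frac{\alpha/2}{(\frac14+|j|^2)^{3/2}}\quad\Big(n=2,\ \alpha=\tfrac1{4.1}\Big),
$$

which are nonnegative because $\frac14+|j|^2\ge\frac14(1+|j|^2)$.

Let $R$ be the Fourier multiplier $\sqrt{\hat J}$ and let $\mathcal F$ be a primitive of $F$. The energy of the rate model is

$$
\mathcal E(y)=\tfrac12\|y\|_{L^2}^2-\int\mathcal F(I_{ext}+Ry)\,dx .
$$

Its critical points correspond to the stationary solutions through $h_*=I_{ext}+Ry$ and $y=RF(h_*)$. Let $\Lambda(h_*)$ be the largest eigenvalue of $RF'(h_*)R$. Then $h_*$ is linearly unstable for (2) exactly when $\Lambda(h_*)>1$.

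For the spiking field, we call $\lambda$ a *characteristic value* if the linearisation of (3) at $h_*$ has a nonzero solution $e^{\lambda t}v(x)$. A *minimising set* is a nonempty compact set $\mathcal M\subset L^2$ on which $\mathcal E$ equals a constant $\mathcal E_0$, with $\mathcal E>\mathcal E_0$ on the rest of some neighbourhood of $\mathcal M$. We identify $\mathcal M$ with the corresponding states $(h_*,q^\infty_{h_*})$. Distances between states are measured by $\|h\|_\infty+\sup_x\|q(\cdot,x)\|_{L^1}$.

**Theorem 2.** *Assume (H), $\tau\ge\tau_*$, and that $J$ is continuous and positive semidefinite on the torus.*

*(a) If $\Lambda(h_*)>1$, there is a real positive characteristic value. If $\Lambda(h_*)\le1$, there is no characteristic value $\lambda\neq0$ with $\operatorname{Re}\lambda\ge0$.*

*(b) Every minimising set is Lyapunov stable for the nonlinear system (1). Solutions starting close enough to it approach the set of stationary solutions as $t\to\infty$.*

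*(c) Suppose the asynchronous state $h_\infty$ is unique, as it is when $\hat J(0)=0$. If $F'(h_\infty)\max\hat J<1$, it is stable in the sense of (b). If $F'(h_\infty)\max\hat J>1$, it is linearly unstable, and the global minimisers of $\mathcal E$ form a nonempty stable set of non-constant stationary patterns.*

The patterns need not be small or nondegenerate. For the hazard $e^hH(r-T)$, parts (a) and (b) only require $\tau>\tau_0(\max e^{h_*})$, the maximum being taken over the states concerned. Since $F<1/T$, every stationary solution satisfies $h_*\le I_{ext}+\|J\|_{L^1}/T$, so one explicit condition covers them all.

Some condition on $\tau$ is necessary. For the same hazard, $A=e^h(1-\int_{t-T}^tA)$. With $f=e^{h_\infty}$, the characteristic equation is therefore

$$
(1+\lambda\tau)\Big(1+f\,\frac{1-e^{-\lambda T}}\lambda\Big)=\hat J(j)\,F(h_\infty).
$$

If $\tau<fT^2/(2+2fT)$, the left side decreases at $\lambda=0$. There are then positive roots when $\Lambda$ is slightly below $1$.

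The ring simulations of [18] use $T=\tau=5$, $I_{ext}\ge1$ and $J_s\le90$, so they do not satisfy $\tau\ge\tau_0$. There $\max\hat J=0.6J_s/2\pi$ and $\sup F'=1/(4T)$. The stationary equation is thus a contraction in $L^2$, with constant below $0.43$. The structures reported in those simulations therefore cannot be stationary solutions of the mean-field equation, and they differ in kind from the patterns of Theorem 2.

## 5. Travelling Fronts

On the line, put $\bar J=\int J$ and $G(h)=I_{ext}+\bar JF(h)$. We assume:

**(E)** $J\in W^{1,1}(\mathbb R)$ is even and nonnegative, $J(0)>0$, and $\int|x|J\,dx<\infty$.

**(B)** $G$ has exactly three fixed points $h_-<h_m<h_+$, and $G'(h_\pm)<1$.

A solution is *front-like* if

$$
\lim_{t\to\infty}\ \limsup_{x\to\pm\infty}|h(t,x)-h_\pm|=0 .\tag{6}
$$

This is necessary for uniform convergence to a front. It holds whenever the initial state tends, as $x\to\pm\infty$, to points in the basins of $h_\pm$ for the space-independent equation, whatever it does in between.

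**Theorem 3.** *Assume (H), (E), (B) and $\tau\ge\tau_*$.*

*(a) System (1) has a travelling front $h=\phi(x+ct)$, $q=q[h]$, with $\phi\in C^1$, $\phi'>0$ and $\phi(\pm\infty)=h_\pm$.*

*(b) The speed $c$ has the sign of $\int_{h_-}^{h_+}(G(h)-h)\,dh$, and vanishes exactly when this integral does.*

*(c) There is $\nu>0$ such that every front-like solution satisfies, for some $a$ and $C$,*

$$
\sup_x|h(t,x)-\phi(x+ct+a)|\le Ce^{-\nu t}.
$$

*The age densities converge to those of the front at the same rate, in $L^1$ and uniformly in $x$.*

*(d) Every travelling wave with limits $h_\pm$ at $\pm\infty$, monotone or not, has speed $c$ and is a translate of $\phi$.*

For the hazard $e^hH(r-T)$, assumption (B) holds for an interval of drives when $\bar J>4T$. Spikes are at least $T$ apart, so the synaptic trace is at most $1/T+1/\tau$. Every solution therefore eventually remains in any given neighbourhood of $[I_{ext},\,I_{ext}+\bar J/T+\bar J/\tau]$. Theorem 3 thus applies to this hazard when $\tau>\tau_0(e^{I_{ext}+\bar J/T+\bar J/\tau})$, which is true for all large $\tau$.

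## 6. Conclusion

One number attached to the cell, $\tau_*$, marks a regime in which the spiking field has the stable patterns and the fronts predicted by rate theory. For neurons with a dead time, (5) gives this number sharply.

The threshold is sharp for the comparison principle, but we do not claim that Theorems 2 and 3 fail immediately below it. The high-drive regime simulated on the ring in [18] is not covered, and the nonlinear description of its time-dependent patterns remains open. So do fronts for $\tau<\tau_*$ and the effect of finite-size noise on the solutions constructed here.

## Appendix A. Mathematical Details

The letters $C$, $C_i$ and $c_i$ denote positive constants. Other auxiliary notation is local to each subsection.

### A.1 The response kernel

**Lemma 1.** *There are $C$ and $\gamma\in(0,1/\tau)$ such that any age laws $q_1,q_2$ evolving under inputs $h_1,h_2$ satisfy, in total variation,*

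$$
\|q_1(t)-q_2(t)\|\le Ce^{-\gamma(t-s)}\|q_1(s)-q_2(s)\|+C\int_s^te^{-\gamma(t-\sigma)}\min\big(1,|h_1-h_2|(\sigma)\big)\,d\sigma .
$$

*Moreover, $|A_1-A_2|\le M\|q_1-q_2\|+L|h_1-h_2|$.*

*Proof.* We use Doeblin's argument, as in [15]. Whatever its age at time $s$, the neuron fires exactly once in $[s,s+r_0+1]$, at a time in $d\sigma\subset[s+r_0,s+r_0+1]$, with probability at least $me^{-M(r_0+1)}d\sigma$. Hence the evolution contracts measures of mass zero exponentially, uniformly in the input.

The difference $q_1-q_2$ solves the equation with input $h_1$ and a source of mass zero, whose norm is at most $2\min(M,L|h_1-h_2|)$. Duhamel's formula gives the first bound. The second is immediate. ∎

Letting $s\to-\infty$ defines $q[h]$ uniquely.

Fix an input $h$ and a time $t$. For $s\le t$, let $V(s,r)$ be the expectation of $\sum\kappa(t-t_i)$ over the spikes $t_i\in(s,t]$ of a neuron that has age $r$ at time $s$. The net effect of forcing a spike at time $s$ is

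$$
D_h(s,r)=\kappa(t-s)+V(s,0)-V(s,r).
$$

Conditioning on the first spike shows that $V$ is Lipschitz along characteristics, with

$$
\frac d{dy}V(s+y,r+y)=-S(h(s+y),r+y)\,D_h(s+y,r+y),\qquad V(t,\cdot)=0.\tag{7}
$$

We define the response kernel by

$$
k_h(t,s)=\int_0^\infty\partial_hS(h(s),r)\,D_h(s,r)\,q[h](s,r)\,dr .
$$

**Lemma 2.**

*(i) $|k_h(t,s)|\le Ce^{-\gamma(t-s)}$ uniformly in $h$. If $h_j\to h$ locally uniformly, then $k_{h_j}(t,s)\to k_h(t,s)$.*

*(ii) If $|h_2-h_1|(s)=O(e^{\beta|s|})$ with $\beta<\gamma$, then*

$$
U[h_2](t)-U[h_1](t)=\int_{-\infty}^t\bar k(t,s)(h_2-h_1)(s)\,ds,\qquad \bar k=\int_0^1k_{h_1+\theta(h_2-h_1)}\,d\theta .
$$

*In particular, $\int k_h(t,s)\,ds=F'(h)$ for constant $h$, and $\frac d{dt}U[h](t)=\int k_h(t,s)h'(s)\,ds$ for bounded Lipschitz $h$.*

*(iii) Let $s_0=1/(2M+2/\tau)$. For each compact interval there is $c_0$ such that $k_h(t,s)\ge c_0$ whenever $0<t-s\le s_0$ and $h(s)$ lies in that interval.*

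*(iv) $\tau$ is admissible if and only if $k_h(t,\cdot)\ge0$ a.e. for all $h$ and $t$.*

*Proof.* (i) Lemma 1, applied to the initial ages $0$ and $r$, gives $|D_h(s,r)|\le Ce^{-\gamma(t-s)}$. It also shows that $q[h_j](s)\to q[h](s)$ in $L^1$, and that $D_{h_j}(s,\cdot)\to D_h(s,\cdot)$ uniformly. Dominated convergence concludes.

(ii) Follow a neuron with input $h_1$ and age $r_s$, started at time $s_1$ with law $q[h_1](s_1)$. With $V$ computed for $h_2$, consider

$$
\sum_{s_1<t_i\le s}\kappa(t-t_i)+V(s,r_s).
$$

This quantity jumps by $D_{h_2}$ at rate $S(h_1(s),r_s)$. By (7), it drifts at rate $-S(h_2(s),r_s)D_{h_2}$ between jumps. Taking expectations at $s=t$ and $s=s_1$, and letting $s_1\to-\infty$, we get

$$
U[h_2](t)-U[h_1](t)=\int_{-\infty}^t\!\int_0^\infty\big(S(h_2(s),r)-S(h_1(s),r)\big)D_{h_2}(s,r)\,q[h_1](s,r)\,dr\,ds .
$$

Apply this to two nearby points of the segment $h_\theta=h_1+\theta(h_2-h_1)$. By dominated convergence, $\frac d{d\theta}U[h_\theta](t)=\int k_{h_\theta}(h_2-h_1)\,ds$, and we integrate in $\theta$. The two special cases follow by taking $h_2=h+\varepsilon$ and $h_2=h(\cdot+\varepsilon)$.

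(iii) Since $0\le V\le M(t-s)/\tau$, we have $D_h\ge1/(2\tau)$ for $t-s\le s_0$. The age is at least $r_0$ with probability at least $e^{-Mr_0}$. The last condition in (H) concludes.

(iv) Sufficiency follows from (ii). For necessity, take $h_2=h+\varepsilon\mathbf 1_E$ with $E$ measurable, and let $\varepsilon\downarrow0$. ∎

### A.2 The critical synaptic time

*Proof of Theorem 1.* For $\tau'>\tau$, Laplace transforms give

$$
\kappa_{\tau'}=\frac\tau{\tau'}\kappa_\tau+\Big(1-\frac\tau{\tau'}\Big)\kappa_{\tau'}*\kappa_\tau .
$$

So $\tau'$ is admissible whenever $\tau$ is. Since $U$ is continuous in $\tau$, the admissible set is closed in $(0,\infty)$. This defines $\tau_*$.

By Lemma 2(iv), admissibility follows from $D_h\ge0$. Fix $(s,r)$ and put

$$
g(y)=S(h(s+y),r+y),\quad g_0(y)=S(h(s+y),y),\quad Z(y)=V(s+y,r+y)-V(s+y,y).
$$

Since $D_h(s+y,r+y)=D_h(s+y,y)-Z(y)$, equation (7) gives

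$$
Z'=gZ-(g-g_0)\,D_h(s+y,y),\qquad Z(t-s)=0.
$$

Also $D_h(s,r)=\kappa(t-s)-Z(0)$. Therefore $d(s,r)=D_h(s,r)/\kappa(t-s)$ solves

$$
d=1-\mathcal Td,\qquad \mathcal Td(s,r)=\int_0^{t-s}e^{y/\tau}(g-g_0)(y)\,e^{-\int_0^yg}\,d(s+y,y)\,dy .\tag{8}
$$

This is a Volterra equation in $s$ with a locally bounded kernel. Hence $d$ is the limit of the iterates $d_0=0$, $d_{j+1}=1-\mathcal Td_j$.

If $S$ is nonincreasing in $r$, then $-\mathcal T$ is a positive operator and $d\ge1$, so $\tau_*=0$. If $S$ is nondecreasing in $r$, then $\mathcal T$ is positive. The iterates then stay in $[0,1]$ provided that, for all $h$, $s$ and $r$,

$$
\int_0^\infty e^{y/\tau}(g-g_0)\,e^{-\int_0^yg}\,dy\le1.\tag{9}
$$

By (H), the left side is at most

$$
1-\frac mMe^{-Mr_0}+M\int_0^\infty(e^{y/\tau}-1)\,e^{-m(y-r_0)_+}dy,
$$

which is below $1$ for large $\tau$. This proves (a).

For (b), we have $g-g_0\le wg$. Put $v(y)=w(y)e^{y/\tau}$ and $\Phi(y)=M\int_0^\infty v(y+z)e^{-Mz}dz$. Condition (4) says that $\Phi(0)\le1$, and submultiplicativity gives $\Phi\le v\,\Phi(0)\le v$. As $\Phi'=M(\Phi-v)$ and $g\le M$,

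$$
\big(\Phi e^{-\int_0^yg}\big)'=\big[(M-g)(\Phi-v)-gv\big]e^{-\int_0^yg}\le-gv\,e^{-\int_0^yg}.
$$

Integrating gives $\int_0^\infty gv\,e^{-\int_0^yg}dy\le\Phi(0)\le1$, which implies (9).

For (c), set $a=MT$, $b=T/\tau$ and $\Delta=(ae^{-a}-be^{-b})/(a-b)$, extended by continuity to $a=b$. Then $\Delta\ge0$ exactly when $\mathcal L(a,b)\le1$, that is, when $\tau\ge\tau_0$. Direct integration gives

$$
1-M\int_0^Te^{(1/\tau-M)y}dy=e^b\Delta,\qquad 1-\frac1\tau\int_0^Te^{(M-1/\tau)y}dy=e^a\Delta.\tag{10}
$$

The first identity and (b), with $w=\mathbf 1_{[0,T)}$, prove sufficiency.

Conversely, let $h$ be a step at time $0$ that raises $f$ from $m'$ to $M'$. Since $h(\cdot+\varepsilon)\ge h$, admissibility forces $U[h]$ to be nondecreasing. On $(0,T)$ we have $A=M'\varrho$, where $\varrho$ is the non-refractory fraction and

$$
\varrho'=-M'\varrho+\frac{m'}{1+m'T},\qquad \varrho(0)=\frac1{1+m'T},\qquad U(0)=\frac{m'}{1+m'T}.
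$$

Thus $\tau U'(T^-)=A(T^-)-U(T)$ is continuous in $(m',M')$. At $(0,M)$, the second identity in (10) shows that it equals $M\Delta$. If $\tau<\tau_0$, it is therefore negative for $m'$ small and $M'$ close to $M$, and $\tau$ is not admissible. ∎

### A.3 Stability of the patterns

*Proof of Theorem 2.* A continuous function with nonnegative Fourier coefficients satisfies $\sum\hat J(j)<\infty$. So $R$ is compact on $L^2$ and bounded from $L^2$ to the continuous functions. The energy is $C^2$, with gradient $y-RF(I_{ext}+Ry)$ and Hessian $1-RF'R$. In this subsection $\|\cdot\|$ is the $L^2$ norm in $x$.

**(a)** The characteristic problem is

$$
v=J*\big(\hat k(\lambda,\cdot)v\big),\qquad \hat k(\lambda,x)=\int_0^\infty e^{-\lambda s}k_{h_*(x)}(s,0)\,ds.
$$

For real $\lambda\ge0$, the top eigenvalue of the self-adjoint operator $R\hat kR$ is continuous in $\lambda$. It equals $\Lambda$ at $0$ and tends to $0$ at infinity. If $\Lambda>1$, it therefore equals $1$ at some $\lambda>0$.

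Now let $\lambda\ne0$ be a characteristic value with $\operatorname{Re}\lambda\ge0$. By Lemma 2(iii) and (iv), $\operatorname{Re}\hat k(\lambda,x)<F'(h_*(x))$ for every $x$. With $z=R(\hat kv)$ we have $v=Rz$, and

$$
\|z\|^2=\int\operatorname{Re}\hat k\,|v|^2dx<\int F'(h_*)|Rz|^2dx\le\Lambda\|z\|^2 .
$$

Hence $\Lambda>1$.

**(b)** We prove an energy inequality that holds near $\mathcal M$ after integration in time.

Let the initial state be within $\varepsilon$ of a state $(h_*,q_{h_*}^\infty)$ of $\mathcal M$. Define $u$ by $\tau\partial_tu=-u+A$, with $u=F(h_*)$ for $t\le0$. Set

$$
y=Ru,\qquad g=I_{ext}+Ry,\qquad p=\partial_ty,\qquad v=\partial_tg=Rp.
$$

Then $y(0)\in\mathcal M$, and $y$ stays in the compact set $\mathcal C=\{Ru:0\le u\le M\}$. For $t\ge0$ we have $h-g=e^{-t/\tau}(h_0-h_*)$. Lemmas 1 and 2 then give

$$
u=U[g]+e,\qquad \partial_tu=\int_{-\infty}^tk_g(t,s)v(s)\,ds+\partial_te,\qquad |e|+|\partial_te|\le C\varepsilon e^{-\gamma t}.\tag{11}
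$$

Fix a small $\eta$ and take $\varepsilon\le\eta$. Let $t_1$ be any time such that

$$
\operatorname{dist}(y(t),\mathcal M)\le\eta\ \text{ on }[0,t_1],\qquad X:=\int_0^{t_1}\|v\|^2dt\le\eta^2.\tag{12}
$$

By (11), on $[0,t_1]$,

$$
\|v(t)\|_\infty\le C\int_0^te^{-\gamma(t-s)}\|v(s)\|\,ds+C\varepsilon e^{-\gamma t}\le C(\sqrt X+\varepsilon).\tag{13}
$$

In Steps 1 and 2 we freeze $g$ after $t_1$, so that $v=0$ outside $[0,t_1]$. By causality, this changes nothing before $t_1$. We write $o(1)$ for quantities that tend to $0$ with $\eta$, uniformly in $t_1$ and in the solution.

*Step 1: the velocity varies slowly.* By (13), $g$ is $C\eta$-Lipschitz in time, and its values lie in a fixed compact interval. Lemma 2(i), compactness and dominated convergence show that both $\int_{-\infty}^tk_g(t,s)\,ds$ and $\int_t^\infty k_g(s,t)\,ds$ equal $F'(g(t,x))+o(1)$. The Hessian of $\mathcal E$ is nonnegative on $\mathcal M$, so

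$$
\int F'(g(t,x))\,v^2dx\le\|p\|^2+o(1)\|v\|^2.
$$

Now insert (11) into $\|p\|^2=\langle\partial_tu,v\rangle$, integrate in time, and use $2v(t)v(s)=v(t)^2+v(s)^2-(v(t)-v(s))^2$. We obtain

$$
\int_0^{t_1}\!\|p\|^2dt\le\int_0^{t_1}\!\|p\|^2dt+o(1)X+C\varepsilon\sqrt X-\frac12\iiint_{s<t}k_g(t,s)\big(v(t)-v(s)\big)^2ds\,dt\,dx .
$$

Let $\omega(\sigma)^2=\int_{\mathbb R}\|v(t)-v(t-\sigma)\|^2dt$. Since $k_g\ge0$, and $k_g\ge c_0$ for $t-s\le s_0$, we get $\int_0^{s_0}\omega^2\le o(1)X+C\varepsilon\sqrt X$.

For $\sigma\le s_0$, average the inequality $\omega(\sigma)\le\omega(s)+\omega(|\sigma-s|)$ over $s\in[0,s_0]$. For larger $\sigma$, use the subadditivity of $\omega$. This yields

$$
\omega(\sigma)^2\le(1+\sigma)^2\big(o(1)X+C\varepsilon\sqrt X\big)\qquad(\sigma\ge0).\tag{14}
$$

*Step 2: slow motion dissipates energy.* Compare the input $g(\cdot,x)$ with the constant input $g(t,x)$ in Lemma 2(ii). This gives

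$$
U[g](t)-F(g(t))=-\int_0^\infty K(t,\sigma)\,v(t-\sigma)\,d\sigma,\qquad K(t,\sigma)=\int_\sigma^\infty\bar k(t,t-s)\,ds .
$$

Here $0\le K\le Ce^{-\gamma\sigma}$ and $\int K\,d\sigma\ge c_0s_0^2/2$. We also have

$$
\frac d{dt}\mathcal E(y)=\langle u-F(g),v\rangle,\qquad 2v(t)v(t-\sigma)\ge v(t)^2-\big(v(t)-v(t-\sigma)\big)^2 .
$$

Integrating over $[0,t_1]$,

$$
\mathcal E(y(t_1))-\mathcal E_0\le-\tfrac14c_0s_0^2X+C\int_0^\infty e^{-\gamma\sigma}\omega(\sigma)^2d\sigma+C\varepsilon\sqrt X .
$$

For $\eta$ small, (14) and Young's inequality give

$$
\mathcal E(y(t_1))-\mathcal E_0+c_1X\le C\varepsilon^2.\tag{15}
$$

*Step 3: conclusion.* For small $\eta$, we have $\mathcal E\ge\mathcal E_0$ within distance $\eta$ of $\mathcal M$. Moreover, $\mathcal E-\mathcal E_0$ has a positive lower bound on the points of $\mathcal C$ at distance exactly $\eta$. If $\varepsilon$ is small in terms of $\eta$, (15) therefore shows that neither bound in (12) is ever reached.

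Thus (12) holds for all $t_1$, and $\int_0^\infty\|v\|^2dt\le C\varepsilon^2$. By (13), $\|v(t)\|_\infty$ is $O(\varepsilon)$ and tends to $0$. By Lemma 1, the same is true of $\sup_x\|q(t,\cdot,x)-q^\infty_{g(t,x)}\|_{L^1}$. This proves stability.

Finally, $\nabla\mathcal E(y)=R(u-F(g))\to0$. Since $\mathcal C$ is compact, the solution approaches the stationary set.

**(c)** We have $\Lambda(h_\infty)=F'(h_\infty)\max\hat J$. If this is below $1$, the asynchronous state is a strict local minimiser, and (b) applies.

If it is above $1$, the state is unstable by (a), and it is not a minimiser. The energy is coercive because $F$ is bounded, and weakly lower semicontinuous because $R$ is compact. Its global minimisers therefore form a nonempty closed subset of $\mathcal C$, which is a minimising set. None of the corresponding states is constant, because $h_\infty$ is the only constant stationary solution. ∎

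### A.4 Existence of the front

*Proof of Theorem 3(a) and (b).* Fix $\rho>0$ such that $J$ has a positive lower bound on $[-\rho,\rho]$, and let $\tilde J=J/\bar J$. By (3), we seek a fixed point of

$$
P_c\phi(\xi)=I_{ext}+\int J(y)\,U\big[s\mapsto\phi(\xi-y+cs)\big](0)\,dy .
$$

The operator $P_c$ is order preserving and commutes with translations. It maps the nondecreasing functions with values in $[h_-,h_+]$ into themselves. On this class:

- $P_c\phi$ is nonincreasing in $c$, and $P_0\phi=\tilde J*G(\phi)$;
- $P_c\phi$ is Lipschitz with constant $M\|J'\|_{L^1}$, and $P_c\phi(\pm\infty)=G(\phi(\pm\infty))$;
- if $\phi_N\to\phi$ pointwise and $c_N\to c$, then $P_{c_N}\phi_N\to P_c\phi$ locally uniformly.

The last point follows from Lemma 2(ii) and dominated convergence, since $\xi-y+cs$ is a continuity point of $\phi$ for almost every $(y,s)$.

*A truncated problem.* Consider the continuous nondecreasing functions $[-N,N]\to[h_-,h_+]$, extended by $h_-$ on the left and by $h_+$ on the right. Let $\Pi$ be the projection onto an interval $[-\bar c,\bar c]$. By Schauder's theorem, the map

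$$
(\phi,c)\mapsto\big(P_c\phi|_{[-N,N]},\ \Pi(c+\phi(0)-h_m)\big)
$$

has a fixed point $(\phi_N,c_N)$. Fix $\theta_-\in(h_-,h_m)$ and $\theta_+\in(h_m,h_+)$, and set

$$
\xi_N^-=\inf\{\phi_N\ge\theta_-\},\qquad \xi_N^+=\sup\{\phi_N\le\theta_+\}.
$$

Suppose $c_N=\bar c$. Then $\phi_N(0)\ge h_m$, so $\xi_N^-\in[-N,0]$. Since $\phi_N\le\theta_-$ to the left of $\xi_N^-$,

$$
\theta_-\le P_{\bar c}\phi_N(\xi_N^-)\le G(\theta_-)+C\int J(y)\int_{-\infty}^0\mathbf 1_{\{\bar cs\ge y\}}\,ds\,dy\le G(\theta_-)+C/\bar c .
$$

As $G(\theta_-)<\theta_-$, this is impossible for a large $\bar c$ independent of $N$. The case $c_N=-\bar c$ is symmetric. Hence $|c_N|<\bar c$, $\phi_N(0)=h_m$ and $-N\le\xi_N^-\le0\le\xi_N^+\le N$. Along a subsequence, $c_N\to c$.

*The transition layer has bounded width.* Suppose that $\xi_N^+-\xi_N^-\to\infty$ along a subsequence. By Helly's theorem, we may assume that $\phi_N(\cdot+\xi_N^-)$ converges pointwise to some $\chi\le\theta_+$. Then $\chi\le P_c\chi$, with equality on $(0,\infty)$. Also $\chi\le\theta_-$ on $(-\infty,0)$ and $\chi\ge\theta_-$ on $(0,\infty)$. So $\chi(+\infty)$ is a fixed point of $G$ in $[\theta_-,\theta_+]$, and must equal $h_m$.

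If $c\ge0$, then $\chi\le P_0\chi$, and therefore

$$
0\le\chi-G(\chi)\le\tilde J*G(\chi)-G(\chi).
$$

The integral of the right side over $[-z,z]$ tends to $0$ as $z\to\infty$, because $G(\chi)$ is monotone and bounded and $\tilde J$ is even with a finite first moment. Thus $\chi=G(\chi)$ a.e., so $\chi$ is the step from $h_-$ to $h_m$ at $0$. But then $P_0\chi(0^+)=(h_-+h_m)/2<\chi(0^+)$, which is impossible. Hence $c<0$.

The symmetric argument at $\xi_N^+$ gives $c>0$, a contradiction. So the $\xi_N^\pm$ are bounded. A subsequence of $\phi_N$ then converges to a nondecreasing solution of $\phi=P_c\phi$ with $\phi(\pm\infty)=h_\pm$.

Since $J'\in L^1$, $\phi'$ is bounded and uniformly continuous. Being integrable, it tends to $0$ at infinity. Lemma 2 gives

$$
\phi'(\xi)=\int J(y)\int_{-\infty}^0k_{\phi(\xi-y+c\,\cdot)}(0,s)\,\phi'(\xi-y+cs)\,ds\,dy .
$$

By Lemma 2(iii), if $\phi'(\xi)=0$, then $\phi'$ vanishes on $(\xi-\rho,\xi+\rho)$. The zero set of $\phi'$ is thus open and closed, hence empty. This proves (a).

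For (b), the same positivity shows that $P_0\phi-\phi=P_0\phi-P_c\phi$ has the sign of $c$ everywhere. Let $g=G(\phi)$, so that $g'>0$. We have $\int g'(\tilde J*g-g)=0$, because this is the integral of $g'(\xi)g'(\xi')$ against an odd function of $\xi-\xi'$. Therefore $c$ has the sign of

$$
\int g'(g-\phi)\,d\xi=\int_{h_-}^{h_+}G'(h)\big(G(h)-h\big)\,dh=\int_{h_-}^{h_+}\big(G(h)-h\big)\,dh.\qquad∎
$$

### A.5 Stability of the front

Extend a solution by $h=h_0$ for $t<0$, and write $\mathcal N[h]=I_{ext}+J*U[h]$. By Lemma 1,

$$
h=\mathcal N[h]+e,\qquad |e|\le K_0e^{-\gamma t}\qquad(t\ge0).
$$

By Lemma 2, $\mathcal N[h_2]-\mathcal N[h_1]=\mathcal K(h_2-h_1)$. The operator $\mathcal K$ depends on the pair $h_1,h_2$. Its kernel is nonnegative and at most $CJ(x-y)e^{-\gamma(t-s)}$.

This gives the **comparison principle**: if $h_1\le h_2$ for $t\le t_0$, and $h_1-\mathcal N[h_1]\le h_2-\mathcal N[h_2]$ for $t>t_0$, then $h_1\le h_2$ for all $t$. Indeed, Gronwall's lemma applies to $\sup_{s\le t,\,x}(h_1-h_2)_+$.

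By (B) and Lemma 2(i), there are $\mu\in(0,1)$, $\beta\in(0,\gamma)$, $\eta>0$ and $\Theta\ge s_0$ such that

$$
\bar J\int_{-\infty}^tk_h(t,s)\,e^{\beta(t-s)}ds\le\mu\tag{16}
$$

for every input that stays within $\eta$ of $h_+$, or within $\eta$ of $h_-$, on $[t-\Theta,t]$. To see this, choose $\beta$ and $\mu$ so that the inequality is strict for the constant inputs $h_\pm$. Then argue by contradiction with $\eta\to0$ and $\Theta\to\infty$.

Write $\xi=x+ct$ and $p(t)=Be^{-\beta t}$. Note that $\mathcal Kp\le C_1p$ for every such $\mathcal K$. We denote by $[a,\ell,B]$ the inequalities

$$
\phi(\xi+a)-p(t)\le h(t,x)\le\phi(\xi+a+\ell)+p(t)\qquad(x\in\mathbb R).
$$

Put $K=2K_0/(1-\mu)$. The constants $\sigma,\delta_1,\varepsilon,\Gamma$ below do not depend on the solution.

**Lemma 3.** *There are $\sigma\ge1$ and $\delta_1>0$ with the following property. Suppose that $B\ge K$, $t_0\ge0$, $\delta:=p(t_0)\le\delta_1$, and $[a,\ell,B]$ holds for $t\le t_0$. Then $[a-2\sigma\delta,\ \ell+4\sigma\delta,\ B]$ holds for all $t$.*

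*Proof.* We prove the upper bound; the lower bound is symmetric. Let

$$
\zeta(t)=a+\ell+\sigma\big(2\delta-p(t)\big)\mathbf 1_{\{t>t_0\}},\qquad \bar h=\phi(\xi+\zeta(t))+p(t).
$$

Once $\sigma$ is chosen, we take $\delta_1$ such that $2\sigma\delta_1\le1$ and $\delta_1e^{\beta\Theta}\le\min(1,\eta/2)$. For $t>t_0$ and $s<t$,

$$
\zeta(t)-\zeta(s)\ge\sigma p(t)\min\big(1,\beta(t-s)\big).\tag{17}
$$

Fix $t>t_0$ and compare $\bar h$ with the exact front $(s,y)\mapsto\phi(y+cs+\zeta(t))$. At time $t$ this gives

$$
\bar h-\mathcal N[\bar h]=p-\mathcal Kp+\mathcal Kb,\qquad b(s,y)=\phi(y+cs+\zeta(t))-\phi(y+cs+\zeta(s))\ge0 .
$$

Choose $Y$ so large that the region $|y-x|>Y$ contributes at most $\frac{1-\mu}2p$ to $\mathcal Kp$. Then choose $\Xi$ so that $|\phi(z)-h_\pm|\le\eta/2$ for $\pm z\ge\Xi-Y-|c|\Theta-1$.

If $|\xi+\zeta(t)|\ge\Xi$, then (16) applies for $|y-x|\le Y$, so $\mathcal Kp\le\frac{1+\mu}2p$.

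If $|\xi+\zeta(t)|\le\Xi$, then (17), Lemma 2(iii) and $\phi'>0$ give $\mathcal Kb\ge c_2\sigma p$, with $c_2$ independent of $\sigma$. We take $\sigma\ge C_1/c_2$.

In both cases $\bar h-\mathcal N[\bar h]\ge\frac{1-\mu}2p\ge e$. The comparison principle gives $h\le\bar h$. ∎

**Lemma 4.** *For each $W\ge1$ there are $\varepsilon\in(0,1)$ and $\Gamma>1$ with the following property. Suppose that $[a,\ell,B]$ holds for all $t$, with $0<\ell\le W$ and $B\ge\max(K,W)$. Then $[a',(1-\varepsilon/2)\ell,\Gamma B]$ holds for all $t$, for some $a'$ with $|a'-a|\le\ell$.*

*Proof.* Let $\theta=1/(16\sigma)$. Choose $\Xi'$ such that $\phi'(z)\le\theta$ for $|z|\ge\Xi'-1$, and $\Theta'>0$ such that $e^{-\beta\Theta'}\sup\phi'\le\theta$. Let $\lambda\le1/W$ be a positive number to be fixed below. Define $t_0\ge0$ by $p(t_0)=\delta:=\lambda\ell$, and put $t_1=t_0+2+\Theta'$.

The functions

$$
Z_-=h-\phi(\xi+a)+p,\qquad Z_+=\phi(\xi+a+\ell)-h+p
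$$

are nonnegative. Their sum is at least $c_3\ell$ on the set $Q=\{t_0\le t\le t_0+1,\ |\xi+a|\le1\}$, which has area $2$. So one of them has integral at least $c_3\ell$ over $Q$. We treat $Z=Z_-$; the other case is symmetric.

For $t\ge t_0$ we have $Z=\mathcal K(Z-p)+e+p\ge\mathcal KZ-C_1\delta$, and $h$ takes values in $[h_--1,h_++1]$. By Lemma 2(iii), the function $\tilde Z=Z\mathbf 1_{\{t\ge t_0\}}$ satisfies

$$
\tilde Z\ge\chi\star\tilde Z-C_1\delta\quad\text{on }\mathbb R^2,\qquad \chi=c_4\mathbf 1_{(0,s_0)\times(-\rho,\rho)},
$$

where $\star$ is convolution in $(t,x)$. For $j\ge2$, the power $\chi^{\star j}$ is continuous and positive on $(0,js_0)\times(-j\rho,j\rho)$. Iterating the inequality a fixed, large number of times therefore gives

$$
Z\ge c_5\ell-C_2\delta\quad\text{on}\quad Q'=\{t_0+2\le t\le t_1,\ |\xi+a|\le\Xi'+W\},
$$

with $c_5$ and $C_2$ independent of $\lambda$, $\ell$ and $B$. Now choose

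$$
0<\varepsilon<\min\Big(\frac{c_5}{\sup\phi'},\ \frac1W,\ \frac{\delta_1}{2\theta W}\Big),\qquad\lambda=\frac{\theta\varepsilon}{C_2+1}.
$$

The difference $\phi(\xi+a+\varepsilon\ell)-\phi(\xi+a)$ is at most

- $c_5\ell$ on $Q'$;
- $\theta\varepsilon\ell$ on the rest of the strip $t_0+2\le t\le t_1$;
- $\theta\varepsilon\ell\,e^{\beta(t_1-t)}$ for $t\le t_0+2$.

Hence, for all $t\le t_1$,

$$
h\ge\phi(\xi+a+\varepsilon\ell)-\delta'e^{\beta(t_1-t)},\qquad \delta'=\theta\varepsilon\ell+(C_2+1)\delta=2\theta\varepsilon\ell\le\delta_1 .
$$

So $[a+\varepsilon\ell,(1-\varepsilon)\ell,\Gamma B]$ holds for $t\le t_1$, with $\Gamma=2(C_2+1)e^{\beta(2+\Theta')}$. We conclude by applying Lemma 3 at time $t_1$, since $4\sigma\delta'=\varepsilon\ell/2$. ∎

*Proof of Theorem 3(c) and (d).* The input $h$ is bounded and uniformly Lipschitz in $t$. Let $\bar H=\limsup_{t\to\infty}\sup_xh$. Monotonicity and Lemma 2 give $\bar H\le G(\bar H)$, so $\bar H\le h_+$. In the same way, $\liminf_{t\to\infty}\inf_xh\ge h_-$.

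Choose $\Theta''$ such that $\delta_1e^{\beta\Theta''}\ge\sup|h|+\sup|\phi|$. By (6) and the Lipschitz bound, for large $t_0$ there is $x_1$ such that, for all $t\in[t_0-\Theta'',t_0]$,

$$
h_--\delta_1/2\le h\le h_++\delta_1/2,\qquad |h-h_\pm|\le\delta_1/2\ \text{ for }\pm x\ge x_1 .
$$

We may also assume $B:=\delta_1e^{\beta t_0}\ge K$. If $-a$ and $a+\ell$ are large enough, $[a,\ell,B]$ then holds for all $t\le t_0$. By Lemma 3, some $[a_0,W,B_0]$ with $W\ge1$ and $B_0\ge\max(K,W)$ holds for all $t$.

Lemma 4 now yields $[a_j,(1-\varepsilon/2)^jW,\Gamma^jB_0]$ for every $j$, where $a_j$ converges geometrically to some $a$. Thus

$$
\sup_x|h(t,x)-\phi(\xi+a)|\le C(1-\varepsilon/2)^j+\Gamma^jB_0e^{-\beta t}.
$$

Taking $j=\lfloor\beta t/(2\ln\Gamma)\rfloor$ gives exponential convergence at a rate $\nu<\gamma$. After finitely many steps the width is below $1$, and we may restart with $W=1$. So $\nu$ does not depend on the solution. Lemma 1 transfers the estimate to $q$, which proves (c).

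Any travelling wave $\tilde\phi(x+\tilde ct)$ with limits $h_\pm$ is front-like. By (c), it converges uniformly to a translate of $\phi(x+ct)$. This forces $\tilde c=c$ and $\tilde\phi=\phi(\cdot+a)$, which proves (d). ∎

It remains to justify the sufficient condition stated after (6). Let $h^\pm(t)$ be the space-independent solutions issued from the limits of the initial state, and put $z(t)=\limsup_{x\to\pm\infty}|h(t,x)-h^\pm(t)|$. Lemma 1 and Fatou's lemma give $z(t)\le C\int_0^tz$. Hence $z=0$, and (6) follows from $h^\pm(t)\to h_\pm$.

## References

1. S. Amari, Dynamics of pattern formation in lateral-inhibition type neural fields, *Biol. Cybern.* 27 (1977).
2. J. J. Hopfield, Neurons with graded response have collective computational properties like those of two-state neurons, *PNAS* 81 (1984).
3. G. B. Ermentrout, J. B. McLeod, Existence and uniqueness of travelling waves for a neural network, *Proc. Roy. Soc. Edinburgh A* 123 (1993).
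4. X. Chen, Existence, uniqueness, and asymptotic stability of traveling waves in nonlocal evolution equations, *Adv. Differential Equations* 2 (1997).
5. J. Fang, G. Faye, Monotone traveling waves for delayed neural field equations, *Math. Models Methods Appl. Sci.* 26 (2016).
6. Z. Agathe-Nerine, Stability of wandering bumps for Hawkes processes interacting on the circle, arXiv:2307.05982.
7. E. Luçon, C. Poquet, Neural field equations and Hawkes processes: long-term stability of traveling wave profiles in the neutral case, arXiv:2507.19236.
8. G. B. Ermentrout, Reduction of conductance-based models with slow synapses to neural nets, *Neural Comput.* 6 (1994).
9. C. R. Laing, C. C. Chow, Stationary bumps in networks of spiking neurons, *Neural Comput.* 13 (2001).
10. D. Avitabile, J. L. Davis, K. C. A. Wedgwood, Bump attractors and waves in networks of leaky integrate-and-fire neurons, arXiv:2009.07960.
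11. Á. Byrne, D. Avitabile, S. Coombes, A next generation neural field model: the evolution of synchrony within patterns and waves, arXiv:1809.02511.
12. W. Gerstner, W. Kistler, *Spiking Neuron Models*, Cambridge University Press, 2002.
13. K. Pakdaman, B. Perthame, D. Salort, Dynamics of a structured neuron population, *Nonlinearity* 23 (2010).
14. S. Mischler, C. Quiñinao, Q. Weng, Weak and strong connectivity regimes for a general time elapsed neuron network model, *J. Stat. Phys.* 173 (2018).
15. J. A. Cañizo, H. Yoldaş, Asymptotic behaviour of neuron population models structured by elapsed-time, *Nonlinearity* 32 (2019).
16. B. Perthame, D. Salort, C. Rieutord, Strongly nonlinear age structured equation, time-elapsed model and large delays, arXiv:2503.09157.
17. N. Torres, D. Salort, Dynamics of neural networks with elapsed time model and learning processes, *Acta Appl. Math.* 170 (2020).
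18. G. Dumont, C. O. Tarniceriu, Pattern formation in a spiking neural-field of renewal neurons, arXiv:2406.01167.
19. H. L. Smith, H. R. Thieme, Monotone semiflows in scalar non-quasi-monotone functional differential equations, *J. Math. Anal. Appl.* 150 (1990).
20. M. J. Cáceres, J. A. Cañizo, N. Torres, Comparison principles and asymptotic behavior of delayed age-structured neuron models, arXiv:2502.13553.
21. Convergence to equilibrium in the nonlinear noisy leaky integrate-and-fire model: relaxed flux integrals, preprint, arXiv:2612.25111.
22. P. C. Fife, J. B. McLeod, The approach of solutions of nonlinear diffusion equations to travelling front solutions, *Arch. Ration. Mech. Anal.* 65 (1977).
23. H. L. Smith, X.-Q. Zhao, Global asymptotic stability of traveling waves in delayed reaction-diffusion equations, *SIAM J. Math. Anal.* 31 (2000).
24. J. Fang, X.-Q. Zhao, Bistable traveling waves for monotone semiflows with applications, *J. Eur. Math. Soc.* 17 (2015).
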